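\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,natbib,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\rs}{\rho^\star}
\newcommand{\pistar}{\pi^\star}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\Tdrop}{\mathsf{T}_{\mathrm{drop}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\inorm}[1]{\Vert #1\Vert_{\infty}}
\newcommand{\spn}[1]{\Vert #1\Vert_{\mathrm{sp}}}

\title{When Can Fixed-Point Methods Ignore the Gain?\\ Multichain MDPs versus Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

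\begin{document}
\maketitle

\begin{abstract}
The average-reward Bellman operator generally has no fixed point until the optimal gain is subtracted from it. In a multichain Markov decision process (MDP) this unknown shift does not commute with the operator, and Zurek and Chen obtained order-optimal rates with a two-phase method that estimates the gain and then subtracts it. We ask what is lost by running a textbook fixed-point method on the unshifted operator instead. For MDPs, very little is lost. We compute the exact worst-case Bellman error of plain Halpern iteration at every step $n$. It is below $6/(n+2)$ times the initial distance, which improves the guarantee of the two-phase method. More generally, every averaging (Mann) method with a nondecreasing effective horizon keeps its fixed-point rate up to a logarithm. The cause is convexity, and a second player changes the answer. On turn-based games, standard Halpern iteration has no uniform rate, Krasnosel'skii--Mann iteration slows from $n^{-1/2}$ to $\Theta(n^{-1/3})$, and the best rate a Mann method can maintain at all iterations is $\Theta(n^{-1/2})$. On robust MDPs no Mann method converges uniformly, and both phases of the Zurek--Chen method are necessary in a precise sense.
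\end{abstract}

\section{Introduction}
Value iteration (VI) for average-reward Markov decision processes (MDPs) has recently been accelerated using methods designed for nonexpansive maps, most notably Halpern iteration. The theory of these methods assumes a fixed point, whereas the Bellman operator $\T$ acquires one only after the optimal gain $\rs$ has been subtracted. If $\rs$ is the same in every state this is harmless: running a method on $\T$ rather than on $\T-\rs$ merely translates its iterates.

In multichain MDPs the gain varies across states and this argument fails. \citet{zc} isolated what remains of it, a \emph{restricted commutativity} property which holds only along one half-line. They built a new algorithm around this property, which spends half of a prescribed budget estimating $\rs$ and the other half iterating on an approximately shifted operator. It attains an $O(1/n)$ error with no dependence on the gaps between gains. The known bounds for unshifted methods, by contrast, deteriorate without limit as these gaps shrink \citep{lr}.

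We ask whether that deterioration is real. \emph{How much does a fixed-point method lose when commutativity is replaced by restricted commutativity?} The question applies equally to turn-based games and robust MDPs, whose operators have the same property and to which the two-phase analysis applies unchanged. We find that these three models have three different answers.

\subsection{Problem setup}
Let $\S$ be a finite state space. We consider three nested classes of operators $\T:\R^\S\to\R^\S$, with finite action sets, real rewards, and probability row vectors $P_{sa}$ or $P_{sab}$.
\begin{itemize}
\item \emph{MDPs} (mdp): $\T(x)(s)=\max_a\{r(s,a)+P_{sa}x\}$.
\item \emph{Turn-based games} (tb): the same formula, with $\min$ in place of $\max$ at some states. We say these states belong to Min and the others to Max.
\item \emph{Robust MDPs} (rob): $\T(x)(s)=\max_a\min_b\{r(s,a,b)+P_{sab}x\}$, where $b$ is nature's reply.
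\end{itemize}
Each such $\T$ is monotone and satisfies $\T(x+c\one)=\T(x)+c\one$. Vector inequalities are elementwise, and a scalar $c$ in such an inequality stands for $c\one$. We write $\max x$ for the largest entry of $x$ and $\spn{x}=\max x-\min x$.

\paragraph{Restricted commutativity}
Every piecewise affine nonexpansive map has an invariant half-line \citep{kohlberg}. Thus in all three classes there are $h,\rs\in\R^\S$ with
\begin{equation}\label{eq:rc}
\T(h+\alpha\rs)=h+(\alpha+1)\rs\qquad\text{for all }\alpha\ge0.
\end{equation}
Necessarily $\rs=\lim_n\T^{(n)}(\zero)/n$, which is the optimal gain. For an MDP, \eqref{eq:rc} says that $h$ solves both the modified and the unmodified Bellman equations.\footnote{See \citet[Lemma D.2]{zc}. That lemma is stated for all real $\alpha$. Its proof gives $\alpha\ge0$, which is all that their algorithm needs.} The \emph{Bellman error} of $x$ is $\err(x)=\inorm{\T(x)-x-\rs}$.

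\paragraph{Fixed-point methods}
With the convention $\T(x_{-1}):=x_0$, a \emph{Mann sequence} is one satisfying
\[
x_n=\sum_{i=-1}^{n-1}p_{ni}\,\T(x_i)\qquad(n\ge0)
\]
for probability vectors $p_n$. A \emph{Mann method} fixes all the $p_n$ in advance. Examples are Halpern iteration, $x_k=(1-\beta_k)x_0+\beta_k\T(x_{k-1})$ with $\beta_0=0$, and Krasnosel'skii--Mann (KM) iteration, $x_k=(1-\eta_k)x_{k-1}+\eta_k\T(x_{k-1})$. For a Mann method and a class $\mathrm C\in\{\mathrm{mdp},\mathrm{tb},\mathrm{rob}\}$, the \emph{worst-case error} $\varepsilon_n^{\mathrm C}$ is the supremum of $\err(x_n)$ over all $\T$ in $\mathrm C$, all $h$ satisfying \eqref{eq:rc}, and all $x_0$ with $\spn{x_0-h}\le1$. We call a rate \emph{anytime} if one method achieves it at every $n$.

\paragraph{Complexity parameters}
For an MDP we use the parameters of \citet{zc}. An action is \emph{gain-dropping} if $P_{sa}\rs<\rs(s)$, and $\Delta$ is the smallest such drop. The \emph{gain-dropping time} $\Tdrop<\infty$ is the largest expected number of gain-dropping actions, over all policies and starting states. We write $\rho^\pi$ for the gain of a policy $\pi$ and $h^{\pistar}$ for the bias of a Blackwell-optimal policy. We call $\sigma$ an \emph{admissible radius} if either
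\begin{enumerate}
\item[(a)] $\sigma=\spn{x_0-h}$ for some $h$ satisfying \eqref{eq:rc}, or
\item[(b)] $\T$ is an MDP with rewards in $[0,1]$, $x_0=\zero$, and $\sigma=\spn{h^{\pistar}}+\Tdrop+\spn{h^{\pistar}}\Tdrop$.
\end{enumerate}

\subsection{Prior work and what it leaves open}
Two papers give guarantees directly comparable with ours; Appendix \ref{app:related} covers the wider literature. The first studies unshifted methods.

\begin{prop}[{\citealp[Theorem 2]{lr}}]\label{prop:lr}
Let $\T$ be an MDP, let $h$ satisfy \eqref{eq:rc}, and put $K=(3\inorm{r}+12\inorm{x_0-h}+3\inorm{\rs})/\Delta$. For $n>K$, Halpern iteration with $\beta_k=\frac{k}{k+2}$ satisfies
\[
\err(x_n)\le\frac{8\inorm{x_0-h}+K\inorm{\rs}}{n+1}.
\]
\end{prop}

Their Theorem 1 gives a similar result for KM iteration with $\eta_k=\frac12$, namely the rate $(n-K')^{-1/2}$ with $K'$ proportional to $1/\Delta$. Both results start only once greedy policies have stopped using gain-dropping actions, and say nothing about earlier iterations. The second paper removes $\Delta$ by changing the algorithm. We state its bounds with $h$ centered so that $2\inorm{x_0-h}=\spn{x_0-h}$.

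\begin{prop}[{\citealp[Theorems 3.4 and 4.5]{zc}}]\label{prop:zc}
Let $\T$ be an MDP and let an even budget $n\ge4$ be given. Approximately shifted Halpern iteration uses $n$ iterations and returns $x$ and a greedy policy $\pihat$ such that, for $\sigma$ of type (a),
\[
\err(x)\le\frac{13+O(1/n)}{n}\,\sigma,\qquad
\inorm{\rho^{\pihat}-\rs}\le\frac{\frac{10}{3}\Tdrop+13+O(1/n)}{n}\,\sigma .
\]
For rewards in $[0,1]$ and $x_0=\zero$, a second algorithm based on discounting achieves $\inorm{\rho^{\pihat}-\rs}\le(\Tdrop+1)(142\sigma+4)/(n-2)$ for every admissible $\sigma$.
\end{prop}

The order $1/n$ of the Bellman error is optimal among Mann methods, even for Markov chains \citep[Theorem 3]{lr}. The bound on $\err(x)$ uses only nonexpansiveness and \eqref{eq:rc} \citep[Theorem H.5]{zc}, so it holds in all three classes. None of these results shows whether the warm start, the gain estimate, or advance knowledge of $n$ is needed.

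\subsection{Our contributions}
Table \ref{tab} summarizes the answer. Lemma \ref{lem:compare} is the comparison inequality behind all our upper bounds. Theorem \ref{thm:halpern} gives the exact worst-case error of plain Halpern iteration on MDPs, and together with Corollary \ref{cor:policy} it improves every bound in Proposition \ref{prop:zc}. Theorems \ref{thm:transfer} and \ref{thm:km} transfer the fixed-point rates of other Mann methods to MDPs. Theorem \ref{thm:classical} shows that the classical methods do degrade on turn-based games, and Theorems \ref{thm:anytime_lb} and \ref{thm:anytime_ub} identify the optimal anytime rate there. Theorem \ref{thm:robust} shows that robust MDPs force the two-phase structure.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & Fixed point exists & MDPs & Turn-based & Robust\\
\midrule
Halpern, $\beta_k=\frac k{k+2}$ & $\sim4/n$ & $\sim6/n$ & $\ge1/5$ & $1$\\
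KM, $\eta_k=\frac12$ & $\Theta(n^{-1/2})$ & $\Theta(n^{-1/2})$ & $\Theta(n^{-1/3})$ & $1$\\
Best anytime Mann method & $\Theta(1/n)$ & $\Theta(1/n)$ & $\Theta(n^{-1/2})$ & no rate\\
Best Mann method tuned to $n$ & $\Theta(1/n)$ & $\Theta(1/n)$ & $\Theta(1/n)$ & $\Theta(1/n)$\\
\bottomrule
\end{tabular}
\caption{Worst-case error after $n$ steps. The first column, for nonexpansive maps on convex sets of diameter one, is known \citep{csv,bcc,cc}. The last row follows from \citet{zc} and \citet{lr}. The other entries are established here.}
\label{tab}
\end{table}

\section{Comparison along the invariant half-line}\label{sec:compare}
We first separate motion along $\rs$ from everything else. Define the \emph{clock} of a Mann sequence by
\begin{equation}\label{eq:clock}
\Lambda_0=0,\qquad\Lambda_{-1}=\Lambda_0-1,\qquad\Lambda_n=\sum_{i=-1}^{n-1}p_{ni}(\Lambda_i+1).
\end{equation}
It is the effective horizon of $x_n$, that is, the mean number of applications of $\T$ that went into it. For Halpern iteration it is the coefficient in the coupling lemma of \citet[Lemma 3.1]{zc}. Given $h\in\R^\S$, put
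\[
F_\alpha(y)=\T(h+\alpha\rs+y)-h-(\alpha+1)\rs,
\]
and let $y_n=x_n-h-\Lambda_n\rs$, $z_n=F_{\Lambda_n}(y_n)$ and $z_{-1}=y_0$. Since $\T(x_i)=z_i+h+(\Lambda_i+1)\rs$ for all $i\ge-1$,
\begin{equation}\label{eq:yz}
y_n=\sum_{i=-1}^{n-1}p_{ni}z_i,\qquad\err(x_n)=\inorm{z_n-y_n}.
\end{equation}
So the method is effectively run on an operator $F_\alpha$ that changes with the clock. Full commutativity would make $F_\alpha$ independent of $\alpha$. Property \eqref{eq:rc} says only that all the $F_\alpha$ fix $\zero$, which is enough to keep the iterates bounded.

\begin{lem}\label{lem:box}
Let $\sigma$ be an admissible radius. Then $h$ can be chosen so that $\T(h)\le h+\rs$ and, along every Mann sequence, all $y_n$ and $z_n$ lie in $[0,\sigma]^\S$. For $\sigma$ of type (a), this $h$ satisfies \eqref{eq:rc}.
\end{lem}

In particular $\varepsilon_n^{\mathrm C}\le1$ always. The three classes differ in how $F_\alpha$ can vary with $\alpha$.

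\begin{lem}\label{lem:compare}
\begin{enumerate}
\item[(i)] Let $\T$ be an MDP and $\T(h)\le h+\rs$. If $\alpha,\alpha'\ge0$, $\lambda\in[0,1]$ and $\lambda\alpha'\le\alpha$, then for all $y,y'$,
\[
F_\alpha(y)-\lambda F_{\alpha'}(y')\le\max(y-\lambda y').
\]
\item[(ii)] Let $\T$ be a turn-based game and let $h$ satisfy \eqref{eq:rc}. If $0\le\alpha\le\alpha'$, $\alpha'>0$ and $y,y'\in[0,1]^\S$, then
\[
\inorm{F_\alpha(y)-F_{\alpha'}(y')}\le\inorm{y-y'}+1-\alpha/\alpha'.
\]
\end{enumerate}
\end{lem}

A fixed-point analysis compares two iterates by tracing them back through earlier pairs, and each pair has a relative clock mismatch $1-\alpha/\alpha'$. Under (ii) the mismatch is paid at every step, so the total cost is the \emph{sum} of the mismatches. Under (i) it is absorbed by rescaling one iterate, and a single rescaling serves for all smaller mismatches, so the total cost is their \emph{maximum}. Part (i) relies on convexity: a single maximizer can only be hurt by a change of gain. For robust MDPs, any nonzero mismatch can make two operators unrelated.

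\section{Unshifted methods for multichain MDPs}\label{sec:mdp}
\subsection{Halpern iteration}
For Halpern iteration, Lemma \ref{lem:compare}(i) gives the exact answer. Let $H_n=\sum_{k=1}^n1/k$.

\begin{thm}\label{thm:halpern}
Fix $\nu>1$, let $\beta_k=\frac{k}{k+\nu}$, and define
\begin{equation}\label{eq:E}
E_0=1,\qquad E_k=\frac{k}{k+\nu}E_{k-1}+\frac{\nu(\nu+1)}{(k+\nu)^2}.
\end{equation}
For every MDP, every admissible radius $\sigma$ and every $n\ge1$, Halpern iteration on $\T$ satisfies $\err(x_n)\le E_n\sigma$. Equality holds on a deterministic MDP with $2n+1$ states, and $\varepsilon_n^{\mathrm{mdp}}=E_n$. For $\nu=2$,
\[
\varepsilon_n^{\mathrm{mdp}}=\frac{6n+11-6H_{n+2}}{(n+1)(n+2)}<\frac6{n+2},
\]
and in general $nE_n\to\nu(\nu+1)/(\nu-1)$.
\end{thm}

Thus the algorithm of Proposition \ref{prop:lr} is already order-optimal on all MDPs, with no burn-in and no dependence on $\Delta$. When a fixed point exists, the tight bound is \eqref{eq:E} with $\nu^2$ in place of $\nu(\nu+1)$ \citep{bcc}. The entire asymptotic cost of restricted commutativity is therefore a factor $1+1/\nu$. This moves the best parameter from $\nu=2$ to $\nu=1+\sqrt2$, where the constant is $3+2\sqrt2\approx5.83$.

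The warm start of \citet{zc} has a second purpose, which is to align the iterates with $\rs$ so that greedy policies steer towards high gain. For $\nu=2$ the clock is $n/3$, so plain Halpern iteration provides this alignment by itself.

\begin{cor}\label{cor:policy}
Let $\nu=2$, $n\ge1$, and let $\pihat$ be a deterministic greedy policy for $x_n$. For every admissible radius $\sigma$,
\[
\inorm{\rho^{\pihat}-\rs}\le\frac{3\Tdrop+6}{n}\,\sigma .
\]
If $n>3\sigma/\Delta$, then $\inorm{\rho^{\pihat}-\rs}\le6\sigma/(n+2)$.
\end{cor}

\subsection{General Mann methods}
The tight fixed-point bound for a Mann method is given by nested transport problems. Set $c(-1,-1)=0$ and $c(-1,n)=c(n,-1)=1$ for $n\ge0$. For $m,n\ge0$ let
\begin{equation}\label{eq:transport}
c(m,n)=\min_q\sum_{i,j}q_{ij}\,c(i,j),\qquad R_n=\sum_ip_{ni}\,c(i,n),
\end{equation}
where $q$ ranges over couplings of $p_m$ and $p_n$. Then $R_n\in(0,1]$ is the worst-case residual at step $n$ over nonexpansive self-maps of convex sets of diameter one \citep{bc,bcc,cc}. Nearly the same bound holds for multichain MDPs.

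\begin{thm}\label{thm:transfer}
Consider a Mann method with $0<\Lambda_1\le\Lambda_2\le\cdots$, and let $\kappa=1+1/\Lambda_1$. For every MDP, every admissible radius $\sigma$ and every $n$,
\[
\err(x_n)\le R_n\Big(2+\kappa\log\frac1{R_n}\Big)\sigma .
\]
\end{thm}

For KM iteration there is asymptotically no loss. Let $\tau_n=\sum_{k=1}^n\eta_k(1-\eta_k)$. \citet{csv} proved, in the form given by \citet{bc}, that
\begin{equation}\label{eq:csv}
R_n\le1/\sqrt{\pi\tau_n}\qquad(\pi=3.14\ldots).
\end{equation}

\begin{thm}\label{thm:km}
Consider KM iteration with $\eta_k\in(0,1)$ on an MDP with admissible radius $\sigma$. For all $N<n$ such that $\Lambda_N=\sum_{k\le N}\eta_k\ge1$,
\[
\err(x_n)\le\Big(\frac1{\sqrt{\pi(\tau_n-\tau_N)}}+\frac{1+\log\Lambda_N}{\Lambda_N}\Big)\sigma .
\]
If $\tau_n\to\infty$, then $\varepsilon_n^{\mathrm{mdp}}\le(1+o(1))/\sqrt{\pi\tau_n}$. For $\eta_k=\frac12$, we have $\varepsilon_n^{\mathrm{mdp}}=\Theta(n^{-1/2})$.
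\end{thm}

Constant-step KM iteration is VI with the classical aperiodicity transformation \citep[Section 8.5.4]{puterman}. Theorem \ref{thm:km} gives this method a multichain rate free of $\Delta$.

\section{Unshifted methods for two-player problems}\label{sec:games}
\subsection{Classical methods on turn-based games}
In an MDP, each gain-dropping action is a loss proportional to the remaining horizon, so an optimal finite-horizon policy cannot give up much gain. In a game, Min can reimburse Max for these losses as they occur. Play can then drift far in gain, and its value becomes very sensitive to the exact horizon. All our lower bounds for turn-based games use this mechanism.

\begin{thm}\label{thm:classical}
\begin{enumerate}
\item[(i)] Halpern iteration with $\beta_k=\frac k{k+2}$ has $\varepsilon_n^{\mathrm{tb}}\ge\frac15$ for all $n\ge1$.
\item[(ii)] KM iteration with $\eta_k=\frac12$ has $\varepsilon_n^{\mathrm{tb}}=\Theta(n^{-1/3})$.
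\end{enumerate}
Both lower bounds hold for deterministic games with at most two actions per state.
\end{thm}

The usual ranking of the two methods is therefore reversed. The exponent $1/3$ comes from a balance over the last $L$ steps: averaging reduces the error to order $L^{-1/2}$, while the clock mismatches add up to order $L/n$.

\subsection{The optimal anytime rate}
No choice of weights restores an anytime $1/n$ rate. The next bound holds even for weights chosen adaptively with full knowledge of the game.

\begin{thm}\label{thm:anytime_lb}
For every $n\ge1$ there are a deterministic turn-based game, an $h$ satisfying \eqref{eq:rc}, and an $x_0$ with $\spn{x_0-h}=1$, such that every Mann sequence starting at $x_0$ satisfies
\[
\sum_{k=0}^n\err(x_k)^2\ge\frac{\log n}{240}-\frac1{10}.
\]
Consequently every Mann method has $\limsup_n\sqrt n\,\varepsilon_n^{\mathrm{tb}}\ge\frac1{16}$.
\end{thm}

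Informally, error $\epsilon$ requires a clock of order $1/\epsilon$, while doubling the clock with errors below $\epsilon$ takes order $1/\epsilon^2$ steps. This suggests a clock that grows like $\sqrt n$, which indeed suffices.

\begin{thm}\label{thm:anytime_ub}
Halpern iteration with $\beta_k=\frac{\sqrt k}{\sqrt{k+1}+1}$ has $\varepsilon_n^{\mathrm{tb}}\le\frac3{\sqrt{n+1}}$ for all $n\ge0$.
\end{thm}

\subsection{Robust MDPs require two phases}
When both players move within one application of $\T$, the operator can read the clock exactly. Work done at any other clock value is then useless in the worst case.

\begin{thm}\label{thm:robust}
For a Mann method let $m_n=|\{0\le k\le n:\Lambda_k=\Lambda_n\}|$. Then
\[
\varepsilon_n^{\mathrm{rob}}\ge\max\Big\{\frac1{\Lambda_n+1},\ \frac1{m_n}\Big\},
\]
and instances with at most three states suffice. In particular, $\varepsilon_n^{\mathrm{rob}}=1$ for all $n$ if the clock is strictly increasing, and no Mann method has $\varepsilon_n^{\mathrm{rob}}\to0$.
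\end{thm}

To guarantee error $\epsilon$, a method must advance the clock to at least $1/\epsilon-1$, and then produce at least $1/\epsilon$ iterates with exactly that clock. This describes Algorithm 1 of \citet{zc}. After $N$ steps of plain VI, its update can be rewritten as
\[
x_{N+t}=\Big(1-\beta_t-\frac{\beta_t}N\Big)x_N+\frac{\beta_t}Nx_0+\beta_t\T(x_{N+t-1}),\qquad\beta_t=\frac t{t+2},\quad1\le t\le N .
\]
The coefficients are nonnegative, so this is a Mann method, and \eqref{eq:clock} gives $\Lambda_{N+t}=N$. Its $O(1/N)$ error thus matches both terms of Theorem \ref{thm:robust}.

\section{Conclusion and limitations}
Estimating and subtracting the gain is unnecessary for MDPs, where plain Halpern iteration has better guarantees. It cannot be replaced by an equally fast anytime Mann method for turn-based games, nor by any uniformly convergent one for robust MDPs.

Our lower bounds are worst-case statements whose instances depend on $n$. They constrain all iterates of a Mann sequence. One can still restart the two-phase method with doubling budgets and report only completed runs, and methods using negative or state-dependent weights are not covered. We have not shown that the logarithm in Theorem \ref{thm:transfer} is necessary, nor determined the best constant over all methods for MDPs.

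\begin{thebibliography}{99}\small
\bibitem[Akian et~al.(2023)]{agnt} M.~Akian, S.~Gaubert, U.~Naepels, and B.~Terver. Solving irreducible stochastic mean-payoff games and entropy games by relative Krasnoselskii--Mann iteration. arXiv:2305.02458, 2023.
\bibitem[Allamigeon et~al.(2022)]{agks} X.~Allamigeon, S.~Gaubert, R.~D. Katz, and M.~Skomra. Universal complexity bounds based on value iteration for stochastic mean payoff games and entropy games. arXiv:2206.09044, 2022.
\bibitem[B\'enilan and Crandall(1981)]{benilan} P.~B\'enilan and M.~G. Crandall. Regularizing effects of homogeneous evolution equations. In \emph{Contributions to Analysis and Geometry}. Johns Hopkins University Press, 1981.
\bibitem[Bravo and Cominetti(2018)]{bc} M.~Bravo and R.~Cominetti. Sharp convergence rates for averaged nonexpansive maps. \emph{Israel J. Math.}, 227, 2018.
\bibitem[Bravo et~al.(2022)]{bcc} M.~Bravo, T.~Champion, and R.~Cominetti. Universal bounds for fixed point iterations via optimal transport metrics. \emph{Appl. Set-Valued Anal. Optim.}, 4, 2022.
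\bibitem[Bravo et~al.(2026)]{bcl} M.~Bravo, R.~Cominetti, and J.~Lee. Minimax-optimal Halpern iterations for Lipschitz maps. arXiv:2601.15996, 2026.
\bibitem[Cominetti et~al.(2014)]{csv} R.~Cominetti, J.~A. Soto, and J.~Vaisman. On the rate of convergence of Krasnosel'ski\u{\i}--Mann iterations and their connection with sums of Bernoullis. \emph{Israel J. Math.}, 199, 2014.
\bibitem[Contreras and Cominetti(2023)]{cc} J.~P. Contreras and R.~Cominetti. Optimal error bounds for non-expansive fixed-point iterations in normed spaces. \emph{Math. Program.}, 199, 2023.
\bibitem[Kohlberg(1980)]{kohlberg} E.~Kohlberg. Invariant half-lines of nonexpansive piecewise-linear transformations. \emph{Math. Oper. Res.}, 5, 1980.
\bibitem[Kornowski and Shamir(2024)]{ks} G.~Kornowski and O.~Shamir. Open problem: Anytime convergence rate of gradient descent. In \emph{COLT}, 2024.
\bibitem[Lee and Ryu(2025)]{lr} J.~Lee and E.~K. Ryu. Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. arXiv:2504.09913, 2025.
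\bibitem[Loff and Skomra(2026)]{ls} B.~Loff and M.~Skomra. Smoothed analysis of policy iteration and value iteration for deterministic discounted and mean-payoff games played on any graph. arXiv:2610.22149, 2026.
\bibitem[Park and Ryu(2023)]{pr} J.~Park and E.~K. Ryu. Accelerated infeasibility detection of constrained optimization and fixed-point iterations. In \emph{ICML}, 2023.
\bibitem[Puterman(1994)]{puterman} M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem[Rosenthal(1981)]{rosenthal} R.~W. Rosenthal. Games of perfect information, predatory pricing and the chain-store paradox. \emph{J. Econom. Theory}, 25, 1981.
\bibitem[Sabach and Shtern(2017)]{ss} S.~Sabach and S.~Shtern. A first order method for solving convex bilevel optimization problems. \emph{SIAM J. Optim.}, 27, 2017.
\bibitem[Wang and Atia(2026)]{wa} Y.~Wang and G.~Atia. Vector Bellman theory for multichain robust average-reward Markov decision processes. arXiv:2609.28792, 2026.
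\bibitem[Zurek and Chen(2025)]{zc} M.~Zurek and Y.~Chen. Faster fixed-point methods for multichain MDPs. arXiv:2506.20910, 2025.
\end{thebibliography}

\appendix
\section{Guide to appendices}
Appendix \ref{app:related} discusses related work and the origin of our techniques. Appendix \ref{app:compare} proves the lemmas of Section \ref{sec:compare}. Appendix \ref{app:instances} builds the hard instances. Appendices \ref{app:mdp} and \ref{app:games} prove the results of Sections \ref{sec:mdp} and \ref{sec:games}, in order.

\section{Related work}\label{app:related}
\paragraph{Maps with a fixed point}
The $O(1/n)$ rate of Halpern iteration is due to \citet{ss}. Tight bounds through \eqref{eq:transport} were developed by \citet{bc}, \citet{bcc} and \citet{cc}, and extended to Lipschitz maps by \citet{bcl}. Our upper bounds follow their recursions, with Lemma \ref{lem:compare} taking the place of nonexpansiveness.

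\paragraph{Maps without a fixed point}
\citet{pr} analyze unshifted KM and Halpern iterations in Hilbert spaces, a setting that excludes the sup norm. \citet{agnt} apply KM iteration to irreducible stochastic games, where the gain is constant. \citet{ls} apply both methods to deterministic mean-payoff games on arbitrary graphs. Their bounds involve a condition number, and their analysis waits until edges between different values are ignored. \citet{wa} adapt the two-phase method to multichain robust MDPs, a design choice that Theorem \ref{thm:robust} supports. \citet{agks} combine iterates by suprema and infima, which falls outside the Mann class.

\paragraph{Techniques}
Comparing a trajectory with a rescaled copy of itself to obtain a one-sided bound is an idea from evolution equations \citep{benilan}. The logarithmic potential in Lemma \ref{lem:potential} is modeled on Doob's maximal inequality. Our hard games have the shape of the centipede game of \citet{rosenthal}. The contrast between anytime and horizon-dependent rates was raised for gradient descent by \citet{ks}.

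\section{Proofs of the comparison results}\label{app:compare}
For an MDP or turn-based game, set
\[
g(s,a)=h(s)+\rs(s)-r(s,a)-P_{sa}h,\qquad d(s,a)=\rs(s)-P_{sa}\rs .
\]
At a state of Max,
\begin{equation}\label{eq:F}
F_\alpha(y)(s)=\max_a\{P_{sa}y-g(s,a)-\alpha d(s,a)\},
\end{equation}
and the same holds with $\min$ at a state of Min. Property \eqref{eq:rc} says $F_\alpha(\zero)=\zero$ for all $\alpha\ge0$. Taking $\alpha=0$ and $\alpha\to\infty$ shows that it forces $g,d\ge0$ at states of Max and $g,d\le0$ at states of Min. In an MDP we therefore always have $d\ge0$, and $g\ge0$ is equivalent to $\T(h)\le h+\rs$.

\begin{proof}[Proof of Lemma \ref{lem:box}]
By \eqref{eq:yz}, it suffices to find a convex subset of $[0,\sigma]^\S$ that contains $y_0$ and is preserved by every $F_\alpha$ with $\alpha\ge0$.

For type (a), add a constant to $h$ so that $y_0\in[0,\sigma]^\S$. Each $F_\alpha$ is monotone and fixes $\zero$ and $\sigma\one$, so it preserves this box.

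For type (b), let $D(s)$ be the largest expected number of gain-dropping actions starting from $s$. Then $0\le D\le\Tdrop$. The total-reward optimality equation \citep[Chapter 7]{puterman} gives $\ind\{d(s,a)>0\}+P_{sa}D\le D(s)$. Put $\chi=\spn{h^{\pistar}}$ and
\[
\underline h=h^{\pistar}-(\max h^{\pistar})\one,\qquad h=\underline h+(1+\chi)(D-\Tdrop\one).
\]
Then $h\le\underline h\le\zero\le h+\sigma\one$. Moreover
\[
r(s,a)+P_{sa}\underline h\le\underline h(s)+\rs(s)+(1+\chi)\ind\{d(s,a)>0\}.
\]
When $d(s,a)=0$ this is the unmodified Bellman equation, which $h^{\pistar}$ satisfies. Otherwise it follows from $r\le1$ and $\rs\ge0$. Adding $1+\chi$ times the inequality for $D$ gives $\T(h)\le h+\rs$. Hence $F_\alpha(\sigma\one)\le\sigma\one$ by \eqref{eq:F}. Playing $\pistar$ gives $\T(\underline h+\alpha\rs)\ge\underline h+(\alpha+1)\rs$, that is, $F_\alpha(\underline h-h)\ge\underline h-h$. So every $F_\alpha$ preserves $\{y:\underline h-h\le y\le\sigma\one\}$, which contains $y_0=-h$.
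\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
(i) Let $a$ attain the maximum in $F_\alpha(y)(s)$, and use the same action to bound $F_{\alpha'}(y')(s)$ from below. This gives
\[
F_\alpha(y)(s)-\lambda F_{\alpha'}(y')(s)\le P_{sa}(y-\lambda y')-(1-\lambda)g(s,a)-(\alpha-\lambda\alpha')d(s,a)\le\max(y-\lambda y').
\]

(ii) The proof of (i) applies at each state $s$ of Max. Exchanging the two arguments and taking $\lambda=1$ gives $F_{\alpha'}(y')(s)-F_\alpha(y)(s)\le\inorm{y-y'}$. Taking $\lambda=\alpha/\alpha'$ and using $F_{\alpha'}(y')\ge0$ gives
\[
F_\alpha(y)(s)-F_{\alpha'}(y')(s)\le\max\big(y-y'+(1-\lambda)y'\big)\le\inorm{y-y'}+1-\lambda .
\]
At a state of Min, apply this argument to $y\mapsto1-F_\alpha(\one-y)(s)$, which has the form \eqref{eq:F} with the nonnegative coefficients $-g$ and $-d$.
\end{proof}

In all upper bounds below we choose $h$ by Lemma \ref{lem:box} and rescale so that $\sigma=1$; the case $\sigma=0$ is immediate. Thus $y_n,z_n\in[0,1]^\S$ throughout.

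\section{Hard instances}\label{app:instances}
All our instances have $h=\zero$ and $x_0=y_0\in[0,1]^\S$. Replacing $\T(x)$ by $\T(x+x_0)-x_0$ and then changing rewards affinely yields instances with $x_0=\zero$, rewards in $[0,1]$, and the same ratio $\err(x_n)/\spn{x_0-h}$.

\begin{lem}\label{lem:loop}
For every real $K\ge1$ there is a deterministic two-state MDP on which every Mann sequence has $\err(x_k)\ge1/K$ whenever $\Lambda_k\le K-1$.
\end{lem}
\begin{proof}
One state is absorbing, with reward $0$ and initial value $0$. The other state $s$ has initial value $1$. It can move to the absorbing state with reward $0$, or stay with reward $-1/K$. Then \eqref{eq:rc} holds with $h=\rs=\zero$, and $z_k(s)=\max\{0,y_k(s)-1/K\}$. Induction using \eqref{eq:clock} and \eqref{eq:yz} gives $y_k(s)\ge1-\Lambda_k/K$. If $\Lambda_k\le K-1$, then $y_k(s)\ge1/K$, and so $y_k(s)-z_k(s)=1/K$.
\end{proof}

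\paragraph{Centipedes}
A \emph{centipede} of length $L$ has positions $0,1,\dots,L$ and an exit state $s'$ for each position $s\ge1$. Position $0$ and the exits are absorbing. The owner of position $s\ge1$ either exits to $s'$ or continues to $s-1$. A position of Max has a \emph{drop} $d_s\ge0$, and a position of Min has a \emph{fee} $f_s\ge0$.

Let $\rho(s)=\rho(s')$ be the sum of the drops at positions up to $s$, with $\rho(0)=0$. Every action at a state $t$ has reward $\rho(t)$, except that continuing from a position $s$ of Min has reward $\rho(s)+f_s$. With $h=\zero$ and $\rho$ in place of $\rs$, the map $F_\alpha$ leaves absorbing coordinates unchanged. At a position $s\ge1$ it equals $\max\{y(s'),y(s-1)-\alpha d_s\}$ or $\min\{y(s'),y(s-1)+f_s\}$, according to the owner. Hence $F_\alpha(\zero)=\zero$, so \eqref{eq:rc} holds with $\rs=\rho$.

We always set $x_0=0$ at the exits of Max and $x_0=1$ at the exits of Min. Unless stated otherwise, $x_0=1$ at all positions. Then for $k\ge0$,
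\begin{equation}\label{eq:cent}
z_k(s)=\begin{cases}\max\{0,\ y_k(s-1)-\Lambda_kd_s\}&\text{if Max owns }s,\\ \min\{1,\ y_k(s-1)+f_s\}&\text{if Min owns }s.\end{cases}
\end{equation}
For a Mann method, the iterates at position $s-1$ do not depend on the parameters of higher positions. We may therefore define $d_s$ or $f_s$ in terms of these iterates.

\section{Proofs for multichain MDPs}\label{app:mdp}
\subsection{Halpern iteration}
For any Halpern iteration, $\Lambda_k=\beta_k(\Lambda_{k-1}+1)$ and $y_k=(1-\beta_k)y_0+\beta_kz_{k-1}$. Consequently
\begin{align}
y_k-y_{k-1}&=(\beta_k-\beta_{k-1})(z_{k-1}-y_0)+\beta_{k-1}(z_{k-1}-z_{k-2}),\label{eq:step}\\
z_k-y_k&=(1-\beta_k)(z_k-y_0)+\beta_k(z_k-z_{k-1}).\label{eq:res}
\end{align}
Terms multiplied by $\beta_0=0$ are read as zero.

\begin{proof}[Proof of Theorem \ref{thm:halpern}]
Induction gives $\Lambda_k=k/(\nu+1)$. For $k\ge1$ set
\[
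\lambda_k=\frac{\Lambda_{k-1}}{\Lambda_k}=1-\frac1k,\qquad\delta_k=1-\beta_{k-1}-\lambda_k(1-\beta_k),\qquad A_k=\delta_k+\beta_{k-1}A_{k-1}.
\]
Note that $\delta_k\ge\beta_k-\beta_{k-1}\ge0$ and $A_1=1$. Since $(1-\beta_k)(1-\lambda_k\beta_k)=\nu(\nu+1)/(k+\nu)^2$, induction also gives
\begin{equation}\label{eq:AE}
A_k=E_{k-1}-\lambda_k(1-\beta_k),\qquad E_k=1-\beta_k+\beta_kA_k .
\end{equation}

\emph{Upper bound.} We claim that for all $k\ge1$,
\begin{equation}\label{eq:claim}
z_{k-1}-\lambda_kz_k\le A_k\qquad\text{and}\qquad z_k-z_{k-1}\le A_k .
\end{equation}
Both hold for $k=1$ because $A_1=1$. Let $k\ge2$. Using $\lambda_k\beta_k\ge\lambda_{k-1}\beta_{k-1}$, $z_{k-1}\ge0$ and the inductive hypothesis,
\[
y_{k-1}-\lambda_ky_k=\delta_ky_0+\beta_{k-1}z_{k-2}-\lambda_k\beta_kz_{k-1}\le\delta_k+\beta_{k-1}(z_{k-2}-\lambda_{k-1}z_{k-1})\le A_k .
\]
Lemma \ref{lem:compare}(i) with $(\alpha,\alpha',\lambda)=(\Lambda_{k-1},\Lambda_k,\lambda_k)$ now gives the first inequality. By \eqref{eq:step} we have $y_k-y_{k-1}\le\delta_k+\beta_{k-1}A_{k-1}=A_k$. The same lemma with $(\Lambda_k,\Lambda_{k-1},1)$ gives the second.

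Since $z_n\ge0$, \eqref{eq:claim} implies $\inorm{z_n-z_{n-1}}\le A_n$. By \eqref{eq:res} and \eqref{eq:AE}, $\err(x_n)\le E_n$.

\emph{Equality.} Take a centipede of length $n$ owned entirely by Max, with $d_s=y_s(s-1)/\Lambda_s$. By \eqref{eq:cent},
\[
z_s(s)=0,\qquad z_{s-1}(s)=\max\{0,\ y_{s-1}(s-1)-\lambda_sy_s(s-1)\}.
\]
We show by induction that $y_s(s)=E_s$, which holds for $s=0$. For $s\ge2$ we have $z_{s-1}(s-1)=0$ and so $y_s(s-1)=1-\beta_s$. For $s=1$ we have $\lambda_1=0$. In both cases \eqref{eq:AE} gives $z_{s-1}(s)=A_s$, and then $y_s(s)=E_s$. Therefore $y_n(n)-z_n(n)=E_n$.

\emph{Evaluation.} For $\nu=2$, recursion \eqref{eq:E} reads $(k+1)(k+2)E_k=k(k+1)E_{k-1}+6-\frac6{k+2}$. Summing gives the closed form, and $H_{n+2}\ge\frac32$ gives $E_n<\frac6{n+2}$. In general, $u_k=(k+1)E_k$ satisfies
\[
u_k=\Big(1-\frac{\nu-1}{k+\nu}\Big)u_{k-1}+\frac{\nu-1}{k+\nu}\cdot\frac{\nu(\nu+1)}{\nu-1}\cdot\frac{k+1}{k+\nu}.
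\]
The averaging weights $\frac{\nu-1}{k+\nu}$ have infinite sum, so $u_k\to\nu(\nu+1)/(\nu-1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:policy}]
The action $a=\pihat(s)$ attains the maximum in \eqref{eq:F} at $(\Lambda_n,y_n)$. Hence $0\le z_n(s)\le\sigma-\Lambda_nd(s,a)$, and $d(s,a)\le3\sigma/n$. If $n>3\sigma/\Delta$, this forces $d(s,a)=0$. For a deterministic greedy policy, \citet[Corollary 2.2]{zc} states that
\[
\inorm{\rho^{\pihat}-\rs}\le\Tdrop\max_sd(s,\pihat(s))+\err(x_n).
\]
Both claims now follow from Theorem \ref{thm:halpern}.
\end{proof}

\subsection{General Mann methods}
It will be useful to restart a sequence. Definitions \eqref{eq:clock} and identities \eqref{eq:yz} remain valid for any initial clock $\Lambda_0\ge0$, and the next two lemmas allow this.

\begin{lem}\label{lem:potential}
Let $\T$ be an MDP with $\T(h)\le h+\rs$, and suppose all $z_i\in[0,1]^\S$. Let $v\ge0$ be a symmetric function on $\{-1,0,1,\dots\}^2$ such that for all $m,n\ge0$:
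\begin{enumerate}
\item $\Lambda_n-\Lambda_m\le v(m,n)\Lambda_n$;
\item some coupling $q$ attaining $c(m,n)$ has $\sum_{i,j}q_{ij}v(i,j)\le v(m,n)$.
\end{enumerate}
Then for every $\theta\in(0,1]$,
\[
\err(x_n)\le\theta+R_n+\log(1/\theta)\sum_ip_{ni}v(i,n).
\]
\end{lem}
\begin{proof}
We prove by induction on $\max\{m,n\}$ that for all $m,n\ge-1$ and all $\theta\in(0,1]$,
\begin{equation}\label{eq:pot}
z_m-(1-\theta)z_n\le\theta+c(m,n)+v(m,n)\log(1/\theta).
\end{equation}
If $m=n=-1$, the left side is $\theta y_0\le\theta$. If exactly one index is $-1$, it is at most $1=c(m,n)$. Now let $m,n\ge0$ and $\theta_0=\min\{1,v(m,n)\}$.

If $\theta\ge\theta_0$, the first condition gives $(1-\theta)\Lambda_n\le\Lambda_m$. By Lemma \ref{lem:compare}(i), the left side of \eqref{eq:pot} is at most the largest entry of
\[
y_m-(1-\theta)y_n=\sum_{i,j}q_{ij}\big(z_i-(1-\theta)z_j\big).
\]
The inductive hypothesis and the second condition give \eqref{eq:pot}.

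If $\theta<\theta_0$, note that the left side of \eqref{eq:pot} is nondecreasing in $\theta$. The right side has derivative $1-v(m,n)/\theta<0$ on $(0,\theta_0)$. So the inequality at $\theta_0$ implies it at $\theta$.

Since all $z_i\ge0$, applying \eqref{eq:pot} to $(i,n)$ and to $(n,i)$ gives $\inorm{z_i-z_n}\le\theta+c(i,n)+v(i,n)\log(1/\theta)$. Averaging over $i$ with weights $p_{ni}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
Take $v=\kappa c$, so that the second condition of Lemma \ref{lem:potential} holds with equality. Fix $N\ge0$. We claim that $|\Lambda_m-\Lambda_n|\le(1+\Lambda_N)c(m,n)$ for all $-1\le m,n\le N$. If an index equals $-1$, this follows from monotonicity of the clock. Otherwise it follows by induction from $\Lambda_m-\Lambda_n=\sum q_{ij}(\Lambda_i-\Lambda_j)$, with $q$ optimal.

For $0\le m<n$, taking $N=n$ and using $1+\Lambda_n\le\kappa\Lambda_n$ gives the first condition. For $m\ge n$ it is trivial. Now apply the lemma with $\theta=R_n$.
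\end{proof}

\begin{lem}\label{lem:ordered}
For KM iteration and $m,n\ge0$, some coupling $q$ attaining $c(m,n)$ satisfies $\sum q_{ij}|\Lambda_i-\Lambda_j|=|\Lambda_m-\Lambda_n|$. Also $\sum_ip_{ni}|\Lambda_i-\Lambda_n|=1$.
\end{lem}
\begin{proof}
The transport cost over a pseudometric is a pseudometric, so by induction $c$ is a pseudometric bounded by $1$. Hence some optimal coupling leaves the common mass $\min\{p_{mi},p_{ni}\}$ at $(i,i)$ for every $i$. Let $m<n$. For KM iteration, $p_{ni}\le p_{mi}$ when $i<m$, and $p_{mi}=0$ when $i\ge m$. So the remaining mass moves from indices $i<m$ to indices $j\ge m$. The clock is increasing, and therefore $\sum q_{ij}|\Lambda_i-\Lambda_j|=\sum q_{ij}(\Lambda_j-\Lambda_i)=\Lambda_n-\Lambda_m$. The case $m=n$ is trivial. The last identity follows from \eqref{eq:clock}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:km}]
Regard $(x_{N+k})_{k\ge0}$ as a new KM sequence with initial clock $\ell=\Lambda_N$. Its vectors $y$ and $z$ are those of the original sequence, with $y_N$ in the role of $z_{-1}$. For the new sequence take $v(i,j)=|\Lambda_i-\Lambda_j|/\ell$. The first condition of Lemma \ref{lem:potential} holds because all clocks with nonnegative index are at least $\ell$. The second holds by Lemma \ref{lem:ordered}, which also shows that the sum in the conclusion equals $1/\ell$. Choosing $\theta=1/\ell$ and using \eqref{eq:csv} gives the displayed bound.

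For the asymptotic claim, let $N$ be the first index with $\tau_N\ge\tau_n^{3/4}$. Then $\tau_N\le\tau_n^{3/4}+\frac14$ and $\Lambda_N\ge\tau_n^{3/4}$, which gives the result.

For the lower bound with $\eta_k=\frac12$ we use the standard shift example. Take the path $n+1\to n\to\dots\to0$ with $0$ absorbing, zero rewards, and $x_0(s)=\ind\{s>\lfloor n/2\rfloor\}$. The error of $x_n$ at state $n+1$ is $2^{-n}\binom n{\lfloor n/2\rfloor}=\Theta(n^{-1/2})$.
\end{proof}

\section{Proofs for two-player problems}\label{app:games}
\subsection{Classical methods}
\begin{proof}[Proof of Theorem \ref{thm:classical}(i)]
Take a centipede of length $n$ in which Max owns the positions $s\ge1$ with $s\equiv n\pmod2$. Set $d_s=y_s(s-1)/\Lambda_s$ and $f_s=1-y_{s-1}(s-1)$. Define
\[
B_s=z_{s-1}(s)-z_s(s),\qquad C_s=y_{s-1}(s-1)-y_s(s-1).
\]
Since $y_0=1$ at all positions, \eqref{eq:step} gives $C_s\ge\beta_{s-1}B_{s-1}$ for $s\ge2$.

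At a position of Min, $z_{s-1}(s)=1$ and $z_s(s)\le1-C_s$. Hence $B_s\ge C_s$ and $y_s(s)=1$.

A position $s$ of Max is preceded by position $0$ or by a position of Min. So $y_{s-1}(s-1)=1$ and $C_s\ge0$. By \eqref{eq:cent}, $z_s(s)=0$ and
\[
B_s=1-\Big(1-\frac1s\Big)(1-C_s)=\frac1s+\Big(1-\frac1s\Big)C_s .
\]
Thus $B_s\ge\frac15$ at positions of Max with $s\le5$. At those with $s>5$, induction gives
\[
B_s\ge\frac1s+\Big(1-\frac1s\Big)\beta_{s-1}\beta_{s-2}B_{s-2}\ge\frac1s+\Big(1-\frac5s\Big)\frac15=\frac15 .
\]
Finally $y_n(n)\ge z_{n-1}(n)$, so $\err(x_n)\ge B_n\ge\frac15$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:classical}(ii)]
Here $\Lambda_k=k/2$.

\emph{Upper bound.} Let $1\le L<n$. Restart at $N=n-L$ as in the proof of Theorem \ref{thm:km}, with initial clock $\ell=N/2$. For the restarted sequence we claim that
\[
\inorm{z_i-z_j}\le c(i,j)+(\max\{i,j\}+1)\,|\Lambda_i-\Lambda_j|/\ell\qquad(i,j\ge-1).
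\]
This is clear if an index is $-1$. Otherwise, the coupling of Lemma \ref{lem:ordered} and induction bound $\inorm{y_i-y_j}$ by $c(i,j)+\max\{i,j\}|\Lambda_i-\Lambda_j|/\ell$. Lemma \ref{lem:compare}(ii) adds at most $|\Lambda_i-\Lambda_j|/\ell$, which proves the claim. Taking $j=L$, averaging over $i$, and using Lemma \ref{lem:ordered} and \eqref{eq:csv},
\[
\err(x_n)\le\frac2{\sqrt{\pi L}}+\frac{2(L+1)}{n-L}.
\]
The choice $L=\lfloor n^{2/3}\rfloor$ gives $O(n^{-1/3})$.

\emph{Lower bound.} Let $n\ge40$ and $L=\lfloor(n/40)^{2/3}\rfloor$. For $0\le s\le L$ put $k_s=n-1-2(L-s)\in[n/2,n]$. Take a centipede of length $L$ in which Max owns the odd positions, with
\[
d_s=\frac1{2n},\qquad f_s=\frac{k_{s-1}}{4n},\qquad x_0(0)=\frac12 .
\]
Set $z_k=y_0$ for all $k<0$. Let $G$ satisfy $\Pr(G=j)=2^{-j}$ for $j\ge1$, so that it has mean $2$ and variance $2$. Then $y_k=\E z_{k-G}$ for $k\ge0$.

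First, $z_k$ is nonincreasing in $k\in\mathbb Z$. Indeed $z_0\le y_0$, because $y_0=1$ at every nonabsorbing state. The claim follows by induction, as \eqref{eq:cent} is nondecreasing in $y_k$ and nonincreasing in the clock.

Second, both players continue when $k$ is near $k_s$. Let $\bar z(s)=\frac12$ for even $s$ and $\bar z(s)=\frac12-\frac{k_s}{4n}$ for odd $s$, so $\bar z(s)\in[\frac14,\frac12]$. Put $w_k(s)=|z_k(s)-\bar z(s)|$. Then $w_k(0)=0$, and for $s\ge1$ and all $k\in\mathbb Z$,
\[
w_k(s)\le\E w_{k-G}(s-1)+\frac2n|k-k_s| .
\]
For $k\ge0$ this follows from \eqref{eq:cent}, because truncation is $1$-Lipschitz. For $k<0$ the last term is at least $1$. We unroll this recursion. Since $k_{s-j}=k_s-2j$, and a sum of $j\le L$ independent copies of $G$ has mean $2j$ and standard deviation at most $\sqrt{2L}$,
\[
w_k(s)\le\frac{2L}n\big(|k-k_s|+\sqrt{2L}\big).
\]
If $|k-k_s|\le3\sqrt L$, then $k\ge0$ and $w_k(s)\le9L^{3/2}/n<\frac14$. So $0<z_k(s)<1$, and no truncation occurs in \eqref{eq:cent}.

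Third, let $\xi_k(s)=z_k(s)-z_{k+1}(s)\ge0$. For $s\ge1$ and $|k-k_s|\le2\sqrt L$, the previous step applies to both $k$ and $k+1$. It gives
\[
\xi_k(s)=\E\xi_{k-G}(s-1)+\frac{\ind\{s\text{ odd}\}}{4n}.
\]
Let $K_L=k_L$ and $K_{s-1}=K_s-G_s$, where the $G_s$ are independent copies of $G$. By Kolmogorov's inequality, with probability at least $\frac12$ we have $|K_s-k_s|\le2\sqrt L$ for all $s$. Unroll the last identity until this condition first fails, and use $\xi\ge0$ at that point. Since at least $L/2$ positions are odd, $\xi_{n-1}(L)\ge L/(16n)$. Monotonicity gives $y_n\ge z_{n-1}$, so $\err(x_n)\ge L/(16n)=\Omega(n^{-1/3})$.
\end{proof}

\subsection{Anytime rates}
\begin{proof}[Proof of Theorem \ref{thm:anytime_lb}]
Call $\ell$ a \emph{threshold} if $\ell=e^{i/(n+1)}\le n$ for some integer $i\ge0$. The game is the disjoint union of the MDP of Lemma \ref{lem:loop}, with $K=n^{1/3}+1$, and one centipede for each threshold $\ell$. This centipede has length $n+2$, alternating owners, drops $1/(2\ell)$ and fees $1/2$.

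Fix a Mann sequence. Write $e_k=\err(x_k)\le1$ and $\bar\Lambda=\max_{k\le n}\Lambda_k$. If $\bar\Lambda\le n^{1/3}$, Lemma \ref{lem:loop} gives $\sum_ke_k^2\ge n/K^2\ge n^{1/3}/4\ge(\log n)/12$, and we are done. Assume from now on that $\bar\Lambda>n^{1/3}$.

\emph{One centipede.} Fix a threshold $\ell$. By induction, $y_k(s)$ for $s\ge k$ and $z_k(s)$ for $s\ge k+1$ depend only on the parity of $s$. So for $k\le n$, the values $u$ and $v$ at the top positions of Max and Min start at $(1,1)$ and evolve under
\[
(u,v)\mapsto\Big(\max\Big\{0,\ v-\frac{\Lambda_k}{2\ell}\Big\},\ \min\Big\{1,\ u+\frac12\Big\}\Big).
\]
Restrict $y_k$ and $z_k$ to these two coordinates, and define
\[
\phi(u,v)=\min\{u+\tfrac12,\ v\},\qquad W_k=\sum_{j=0}^ke_j\,\ind\{\Lambda_j>\ell\}.
\]
If $\Lambda_k\le\ell$, the displayed map gives $\phi(z_k)\ge\phi(y_k)$. In all cases $\phi(z_k)\ge\phi(y_k)-e_k$. Since $\phi$ is concave and $\phi(y_0)=1$, induction yields $\phi(z_k)\ge1-W_k$.

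If $W_k<\frac12$, the first coordinate of $z_k$ is therefore positive. The two coordinates of $z_k-y_k$ then sum to at most $\frac12-\frac{\Lambda_k}{2\ell}$. This sum is at least $-2e_k$, so
\begin{equation}\label{eq:barrier}
W_k<\tfrac12\quad\Longrightarrow\quad\Lambda_k\le\ell(1+4e_k).
\end{equation}

\emph{The cost of passing a threshold.} Suppose $5\ell<\bar\Lambda$. We claim that
\begin{equation}\label{eq:cost}
\sum_{j=0}^ne_j\,\ind\{\ell<\Lambda_j\le\ell(1+20e_j)\}\ge\tfrac14 .
\end{equation}
There is a first $k\le n$ with $\Lambda_k>\ell(1+4e_k)$, and \eqref{eq:barrier} gives $W_k\ge\frac12$. If $e_k\le\frac14$, then $W_{k-1}\ge\frac14$. By minimality of $k$, every term of $W_{k-1}$ appears in \eqref{eq:cost}. If $e_k>\frac14$, then
\[
\ell<\Lambda_k\le1+\max_{j<k}\Lambda_j\le1+5\ell\le\ell(1+20e_k),
\]
and the term $j=k$ suffices.

\emph{Summing over thresholds.} Since $\bar\Lambda\le n$, at least $(n+1)\log(\bar\Lambda/5)$ thresholds satisfy $5\ell<\bar\Lambda$. An index $j$ contributes to \eqref{eq:cost} only when $\log\ell$ lies in an interval of length at most $20e_j$. This happens for at most $20(n+1)e_j+1$ thresholds. Summing \eqref{eq:cost} and dividing by $n+1$ gives
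\[
\tfrac14\log(\bar\Lambda/5)\le20\sum_{j=0}^ne_j^2+1 .
\]
With $\bar\Lambda>n^{1/3}$, this yields $\sum_je_j^2\ge\frac{\log n}{240}-\frac{\log5}{80}-\frac1{20}$, which proves the first claim.

If a Mann method had $\limsup_n\sqrt n\,\varepsilon_n^{\mathrm{tb}}<\frac1{16}$, its squared errors would sum to at most $\frac{\log n}{256}+O(1)$. This contradicts the first claim for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:anytime_ub}]
Induction gives $\Lambda_k=\sqrt{k+1}-1$. By concavity, $1-\Lambda_{k-1}/\Lambda_k\le1/k$. The sequence $\beta_k^2=\frac{\sqrt{k+1}-1}{\sqrt{k+1}+1}$ is increasing, and $\beta_k=(\sqrt{k+1}-1)/\sqrt k\ge1-1/\sqrt k$ for $k\ge1$.

Let $e_k=1-\beta_k+\beta_k\inorm{z_k-z_{k-1}}\le1$. By \eqref{eq:res}, $\err(x_k)\le e_k$. By \eqref{eq:step}, $\inorm{y_k-y_{k-1}}\le e_{k-1}-(1-\beta_k)$. Lemma \ref{lem:compare}(ii) then gives
\[
e_k\le(1-\beta_k)^2+\beta_k\Big(e_{k-1}+\frac1k\Big)\le\beta_ke_{k-1}+\frac2k .
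\]
Put $u=\sqrt{k+1}$. The bound $e_k\le3/u$ is trivial for $u\le3$. For $u>3$, the inductive hypothesis $e_{k-1}\le3/\sqrt k$ gives
\[
e_k\le\frac3{u+1}+\frac2{u^2-1}=\frac{3u-1}{u^2-1}\le\frac3u .\qedhere
\]
\end{proof}

\subsection{Robust MDPs}
\begin{proof}[Proof of Theorem \ref{thm:robust}]
Lemma \ref{lem:loop} with $K=\Lambda_n+1$ gives the first term. For the second, write $m=m_n$. Choose $K>0$ so that $K|\Lambda_k-\Lambda_n|\ge1$ whenever $0\le k\le n$ and $\Lambda_k\ne\Lambda_n$.

Use three states $s,s_+,s_-$, where $s_\pm$ is absorbing with reward $\pm K$. At $s$, one action stays with reward $0$. After the other action, nature may stay at $s$ with reward $1/m$, or move to $s_\pm$ with reward $\mp K\Lambda_n$. With $h=\zero$ and $\rs=(0,K,-K)$,
\[
F_\alpha(y)(s)=\max\Big\{y(s),\ \min\big\{y(s)+\tfrac1m,\ y(s_+)+K(\alpha-\Lambda_n),\ y(s_-)-K(\alpha-\Lambda_n)\big\}\Big\}.
\]
So $F_\alpha(\zero)=\zero$, and \eqref{eq:rc} holds. Start from $x_0=(0,1,1)$. For $0\le k\le n$,
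\[
z_k(s)=\begin{cases}y_k(s)&\text{if }\Lambda_k\ne\Lambda_n,\\ \min\{y_k(s)+\frac1m,\ 1\}&\text{if }\Lambda_k=\Lambda_n.\end{cases}
\]
The running maximum of $z_k(s)$ starts at $0$. Before time $n$ it increases at most $m-1$ times, by at most $1/m$ each time. Hence $y_n(s)\le1-1/m$, and $z_n(s)-y_n(s)=1/m$.

If the clock takes infinitely many values, then $m_n=1$ and $\varepsilon_n^{\mathrm{rob}}=1$ infinitely often. Otherwise the clock is bounded, and the first term stays away from zero.
\end{proof}

\end{document}
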